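\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\one}{\mathds{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Extreme quantile regression under proportional tails,\\ without regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional quantiles of order $1-\alpha$ with $\alpha\le 1/n$ are usually estimated under a domain of attraction condition. We show that, in the proportional tail model, the covariate can replace this condition. The conditional tails are assumed to equal $\sigma(x)\Lambda(y)$ up to a relative error of order $(\sigma(x)\Lambda(y))^\rho$, where $\rho$ is known, $\log\sigma$ is Lipschitz and $\Lambda$ is an arbitrary continuous decreasing baseline. The loss is the relative error on the exceedance probability. We construct a rank-based estimator that moves from one covariate value to another as the threshold rises, and we prove upper and lower bounds for every covariate distribution. They match up to constants when each unit band of $\log\sigma$ meets boundedly many unit cubes and the rate is $o((\log n)^{-1/2})$. For a covariate law and a skedasis class that do not depend on $n$, uniformly consistent estimation at some $\alpha=o(1/n)$ is possible if and only if $\sigma(X)$ is not integrable. Suitable heavy-tailed covariates reach $\alpha=\exp(-n^c)$. The best design gives the rate $n^{-\rho/(2\rho+1)}\log(1/\alpha)$, which is that of Weissman's estimator for Pareto-type tails. For evenly spread designs, an undersmoothed version of the estimator also has Weissman's Gaussian limit.
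\end{abstract}

\section{Introduction and main results}
\subsection{Framework}

Risk assessment often asks for a level that is exceeded with a probability $\alpha$ smaller than the inverse of the sample size $n$. Such a level cannot be read off the empirical distribution. The answer of extreme value theory is to assume that the tail has a stable shape, to estimate this shape from the $k$ largest observations, and to continue it outwards. For regularly varying tails this gives the estimator of Weissman \cite{W78}, whose relative error is of order $\log(k/(n\alpha))/\sqrt k$; see \cite{dHF06}.

When the response $Y$ comes with a covariate $X\in\RR^d$, the target is the $(1-\alpha)$-quantile of $Y$ given $X=x_0$. The same device is then applied to the conditional law, in linear models \cite{C05}, by kernel smoothing \cite{DGG13}, or with the learning methods surveyed in \cite{EGS26}.

Our starting point is the proportional tail model of Bobbia, Dombry and Varron \cite{BDV20}, a regression version of the heteroscedastic extremes of Einmahl, de Haan and Zhou \cite{EdHZ16}. It rests on two assumptions. First, the conditional tails are asymptotically proportional to a baseline, with a factor $\sigma(x)$ called the skedasis function. Second, the baseline is regularly varying. The first assumption moves information between covariate values, and the second performs the extrapolation. Later work keeps this division. Dombry, Padoan and Rizzelli \cite{DPR} obtain Bayesian estimates of extreme conditional quantiles under a domain of attraction condition. Chen and Zhou \cite{CZ26} estimate a parametric skedasis in high dimension without restricting the shape of the tail. As in \cite{BDV20}, their baseline is the marginal tail, which forces $\EE\sigma(X)=1$.

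We ask whether the first assumption can extrapolate on its own. Think of $Y$ as the largest defect in a specimen of size $\sigma(X)$. A defect that is very rare in small specimens is only moderately rare in larger ones, so these reveal a further piece of the baseline. Still larger specimens reveal the next piece. If proportionality were exact, the pieces could be glued freely. Since it only holds in the tail of each conditional law, each piece has a bias as well as a variance, and both accumulate along the chain. We determine how far this chain can go. It passes the order $1/n$ exactly when $\EE\sigma(X)=\infty$, the case that the usual normalization excludes. With a well spread covariate it goes as far, and as accurately, as regular variation does. To our knowledge these are the first guarantees at orders $\alpha\le1/n$ in this model that make no assumption on the shape of the baseline.

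Several ingredients are borrowed. Exceedances of covariate-dependent thresholds form an approximately left-truncated sample from the baseline, so our estimator is a relative of those of Lynden-Bell \cite{LB71,Wo85} and Nelson and Aalen \cite{A78}. Its thresholds rise as in adaptive multilevel splitting \cite{CG07}, although nothing is simulated. Recovering a baseline from overlapping strata is classical when the model is exact, as in Cox regression \cite{Cox72} and biased sampling \cite{GVW88}. The coupling of excesses with exact exponential variables follows \cite{BDV20,BDV21}, and the lower bounds use the two-point method of \cite{HW84,DL91}.

Section~\ref{sec:model} presents the model, the estimator and the general bounds. Section~\ref{sec:range} derives the range of extrapolation and the limit law. Section~\ref{sec:coupling} contains the coupling and Section~\ref{sec:proofs} the proofs. The appendix holds one technical lemma.

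\subsection{The proportional tail model with an arbitrary baseline}\label{sec:model}

Let $(X_i,Y_i)_{1\le i\le n}$ be i.i.d.\ copies of $(X,Y)$. The covariate has an arbitrary law $\PX$ on $\RR^d$, and the response takes values in an open interval $\mathcal Y$. The conditional survival functions $\bar F_x(y)=\PP(Y>y\mid X=x)$ are continuous in $y$. Fix $\rho,K>0$. We assume that there are a function $\sigma:\RR^d\to(0,\infty)$ and a decreasing bijection $\Lambda:\mathcal Y\to(0,\infty)$ such that
\begin{equation}\label{P}
\left|\log\frac{\bar F_x(y)}{\sigma(x)\Lambda(y)}\right|\le K\big(\sigma(x)\Lambda(y)\big)^{\rho}\qquad\text{whenever }\sigma(x)\Lambda(y)\le1,
\end{equation}
and
\begin{equation}\label{L}
|\log\sigma(x)-\log\sigma(x')|\le K\|x-x'\|_\infty,\qquad x,x'\in\RR^d.
\end{equation}
Both $\sigma$ and $\Lambda$ are unknown. The baseline may be bounded in support, lognormal, log-periodic or super-heavy, and it need not belong to any domain of attraction.

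If $\sigma$ is bounded away from $0$ and $\infty$, then for large $y$ condition \eqref{P} is the proportional tail condition of \cite{BDV20} with a power rate. In general the remainder is measured by the conditional exceedance probability, which allows $\sigma$ to be unbounded. The weakest link model $\bar F_x=1-\exp(-\sigma(x)\Lambda)$ and the proportional odds model $\bar F_x=\sigma(x)\Lambda/(1+\sigma(x)\Lambda)$ satisfy \eqref{P} with $\rho=K=1$. Unlike these two examples, \eqref{P} lets the body of the conditional law depend freely on $x$.

Fix $x_0\in\RR^d$ and $0<\alpha\le1/n$, and write $L=\log(1/\alpha)$. We look for a level $q$ with $\bar F_{x_0}(q)=\alpha$. The model is invariant under increasing transformations of $Y$, so we use the invariant loss
\[
\cE(\hat q)=\left|\log\frac{\bar F_{x_0}(\hat q)}{\alpha}\right|.
\]

\medskip
\textbf{Ladder construction.} Partition $\RR^d$ into half-open unit cubes, called cells, and let $A(x)$ be the cell of $x$. Let $n_A$ be the number of covariates in $A$, and $N_A(y)$ the number of those whose response exceeds $y$. Put
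\[
\ell=16\log n,\qquad \hat p_A(y)=\frac{N_A(y)+\ell}{n_A},\qquad \mu(R,j)=\sum_{i=0}^{j-1}\frac1{R-i}.
\]
Let $B(h)=\{x:\|x-x_0\|_\infty\le h\}$, and let $N(h)$ be the number of covariates in $B(h)$. Given $h\ge0$, $p\in(\alpha,1)$ and $\eta\in(0,1/2]$, we build levels $y_s$ together with estimates $\hat w_s$ of $-\log\bar F_{x_0}(y_s)$.
\begin{itemize}
\item[$\blacktriangleright$] \emph{Anchor.} Let $y_0$ be the $\lceil N(h)p\rceil$-th largest response with covariate in $B(h)$, and set $\hat w_0=\log(1/p)$.
\item[$\blacktriangleright$] \emph{Rung $s\ge0$, as long as $\hat w_s<L$.}
\begin{itemize}
\item[$\triangleright$] Call $i$ a survivor if $Y_i>y_s$, and give it the score $\hat p_{A(X_i)}(y_s)$. Sort the scores as $\hat p_{(1)}\le\hat p_{(2)}\le\cdots$, breaking ties by index.
\item[$\triangleright$] Choose a size $\hat R_s$, and let $S_s$ consist of the first $\hat R_s$ survivors.
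\item[$\triangleright$] Let $j_s$ be the least $j\le\lceil\eta\hat R_s\rceil$ such that $\hat w_s+\mu(\hat R_s,j)\ge L$. If there is none, let $j_s=\lceil\eta\hat R_s\rceil$.
\item[$\triangleright$] Climb the rung: let $y_{s+1}$ be the $j_s$-th smallest of $(Y_i)_{i\in S_s}$, and set $\hat w_{s+1}=\hat w_s+\mu(\hat R_s,j_s)$.
\end{itemize}
\item[$\blacktriangleright$] \emph{Output} $y_T$, where $T$ is the first index with $\hat w_T\ge L$.
\end{itemize}

The tuning can be left to the data. Take
\[
\eta=\tfrac12,\qquad h=\hat h:=\min\{h>0:N(h)h^{2+1/\rho}\ge1\},\qquad p=\hat h^{1/\rho}.
\]
For a tolerance $\varepsilon>0$, define the \emph{charge} of rung $s$ by
\begin{equation}\label{charge}
\hat\delta_s=\min_{R}\Big\{\hat p_{(R)}^{\,\rho}+\frac1{\varepsilon R}\Big\},
\end{equation}
with $\hat\delta_s=\infty$ if there is no survivor, and let $\hat R_s$ be the least minimizer. The run is abandoned before rung $s$ is climbed if $\hat\delta_0+\dots+\hat\delta_s>\varepsilon$. The \emph{ladder estimator} $\hat q_n$ is the output of the completed run with the smallest $\varepsilon\in\{2^{-i}:i\ge1\}$. Runs with $\varepsilon<n^{-1/2}$ are abandoned at once, so this is a finite search. Whenever one of these recipes is undefined, we output $Y_1$. Of the model, $\hat q_n$ uses only $\rho$.

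\medskip
\textbf{The rate.} The accuracy that can be reached depends on the law of $\sigma(X)$. For a measurable function $\sigma_0>0$, let $\cP=\cP(\PX,\sigma_0)$ be the class of all models with covariate law $\PX$ that satisfy \eqref{P} and \eqref{L} for some $\Lambda$ and some $\sigma$ with $|\log(\sigma/\sigma_0)|\le1$. The function $\sigma_0$ only serves to describe the rate, and every model belongs to the class with $\sigma_0=\sigma$. Put $m_0=\log(\sigma_0/\sigma_0(x_0))$ and
\[
a_n=\min\{h>0:n\PX(B(h))h^{2+1/\rho}\ge1\},\qquad t_0=\frac1\rho\log\frac1{a_n},\qquad \TT=\mathbb Z\cap[t_0,L].
\]
The number $a_n$ is the accuracy of the anchor, and $\TT$ lists the levels that remain to be crossed. With $p_t(x)=e^{m_0(x)-t}$, define
\begin{align}
R_t(\delta)&=n\,\EE\big[p_t(X)\one\{p_t(X)^\rho\le\delta\}\big],\notag\\
\delta_t(\varepsilon)&=\min\{\delta>0:\delta R_t(\delta)\ge1/\varepsilon\},\label{rate}\\
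r_n&=\min\Big\{\varepsilon\ge a_n:\sum_{t\in\TT}\delta_t(\varepsilon)\le\varepsilon\Big\}.\notag
\end{align}
Roughly, $R_t(\delta)$ counts the observations that exceed the level of order $e^{-t}$ for $x_0$ and for which \eqref{P} is accurate to within $\delta$ at that level. Crossing each level with these observations gives a total bias $\sum\delta_t\le\varepsilon$ and a total variance $\sum1/R_t\le\varepsilon\sum\delta_t\le\varepsilon^2$.

An observation is only useful if its cell holds enough data to show that it is accurate. We therefore define $R_t^*$, $\delta_t^*$ and $r_n^*$ as in \eqref{rate}, after inserting the factor
\[
\one\{n\PX(A(X))\,\delta^{1/\rho}\ge\ell\}
\]
in the expectation. Both $R_t$ and $R_t^*$ are nondecreasing and right-continuous. Hence $\delta_t(\varepsilon)\le\delta_t(\varepsilon/c)\le c\,\delta_t(\varepsilon)$ for $c\ge1$, and likewise for $\delta_t^*$. These functions are thus continuous in $\varepsilon$, and all the minima exist. Note also that
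\begin{equation}\label{basic}
n^{-\rho/(2\rho+1)}\le a_n\le r_n\le r_n^*,\qquad (2\rho+1)t_0\le\log n\le L.
\end{equation}

\begin{theorem}\label{thm:upper}
There is $C=C(\rho,K)$ such that, for all $\PX$, $\sigma_0$, $x_0$, $n\ge2$, $\alpha\le1/n$ and $u\in(0,1]$,
\[
\sup_{\cP}\ \PP\big(\cE(\hat q_n)>u\big)\le C\Big(\frac{r_n^*}{u}\Big)^2.
\]
\end{theorem}

Let $D$ be the supremum over $s\in\RR$ of the number of cells $A$ such that $\PX(A\cap\{s<m_0\le s+1\})>0$. It is finite, for instance, if $\log\sigma_0$ increases at least linearly in one coordinate and the other coordinates of $X$ are bounded.

\begin{theorem}\label{thm:lower}
Assume that $\log\sigma_0$ is $K/2$-Lipschitz for the norm $\|\cdot\|_\infty$. There are $c=c(\rho,K)>0$ and $n_0=n_0(\rho)$ such that, for all $\PX$, $x_0$, $n\ge n_0$ and $\alpha\le1/n$,
\[
\inf_{\hat q}\ \sup_{\cP}\ \PP\big(\cE(\hat q)\ge c\,(r_n\wedge1)\big)\ge\frac14,
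\]
where the infimum is over all estimators. Moreover, if $4D\ell\,r_n^2\le1$, then $r_n^*\le2r_n$. In that case $r_n$ is the minimax rate over $\cP$, and the ladder estimator attains it.
\end{theorem}

\begin{remark}\label{rem:trade}
One hypothesis has been traded for another: \eqref{P} must hold across a wide range of values of $\sigma$. The estimate is one of the observed responses, and it is extreme for the law of $Y$ given $X=x_0$, not for the pooled sample. We do not treat adaptation to $\rho$, and we do not claim that the two bounds match when $D\ell r_n^2$ is large.
\end{remark}

\subsection{Extreme quantile regression: range and limit law}\label{sec:range}

The first consequence is a dichotomy. Uniform consistency means that $\sup_{\cP}\PP(\cE(\hat q)>u)\to0$ for every $u>0$.

\begin{corollary}\label{cor:dich}
Let $\PX$, $\sigma_0$ and $x_0$ be fixed, with $\log\sigma_0$ $K/2$-Lipschitz and $x_0$ in the support of $\PX$.
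\begin{enumerate}
\item If $\EE\sigma_0(X)<\infty$, then no estimator is uniformly consistent over $\cP$, whatever the sequence $\alpha_n\le1/n$.
\item If $\EE\sigma_0(X)=\infty$, then the ladder estimator is uniformly consistent over $\cP$ for $\alpha_n=1/n$, and also for some sequence with $n\alpha_n\to0$.
\end{enumerate}
\end{corollary}

Under the normalization of \cite{BDV20}, an assumption on the baseline is therefore indispensable. Without that normalization, the range of extrapolation can be very large.

\begin{corollary}\label{cor:ex}
Let $d=1$, $x_0=0$, $\sigma_0(x)=e^x$ and $K\ge2$, and let $X$ have a density $f$ on $[0,\infty)$. In both cases below, $r_n\wedge1$ and $r_n^*\wedge1$ are of the order of $(n^{-\rho/(3\rho+1)}+\varepsilon_n)\wedge1$ as $n\to\infty$.
\begin{enumerate}
\item If $f(x)\asymp e^{-\nu x}$ with $0<\nu<1$, and $\alpha=n^{-b}$ with $b\ge1$, then
\[
\varepsilon_n=(n\alpha^\nu)^{-\rho/(2\rho+1-\nu)}.
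\]
Uniform consistency is possible if and only if $b<1/\nu$.
\item If $f(x)\asymp(1+x)^{-1-\nu}$ with $\nu>0$, and $\alpha\le1/n$, then
\[
\varepsilon_n=L\,(nL^{-\nu})^{-\rho/(2\rho+1)}.
\]
Uniform consistency is possible if and only if $\log(1/\alpha)=o\big(n^{\rho/(2\rho+1+\nu\rho)}\big)$.
\end{enumerate}
\end{corollary}

Suppose next that the covariates can be chosen, as in an accelerated test. In a sequential design, $X_i$ is a possibly randomized function of the earlier observations, and $Y_i$ is then drawn from $F_{X_i}$. The class $\cP$ is defined as before, without reference to $\PX$.

\begin{theorem}\label{thm:design}
Let $\alpha\le1/n$. For $n$ large enough, and with constants depending only on $(\rho,K)$, the following statements hold.
\begin{enumerate}
\item If $\log\sigma_0$ is $K/2$-Lipschitz, then for every sequential design and every estimator,
\[
\sup_{\cP}\ \PP\Big(\cE(\hat q)\ge c\,\big(Ln^{-\rho/(2\rho+1)}\wedge1\big)\Big)\ge\frac14.
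\]
\item If $d=1$, $x_0=0$, $\sigma_0(x)=e^x$ and $X$ is uniform on $\{0,1,\dots,\lceil L\rceil\}$, then $r_n^*\wedge1\le CLn^{-\rho/(2\rho+1)}$.
\end{enumerate}
\end{theorem}

This is the rate of Weissman's estimator for a Pareto-type tail with second order parameter $-\rho$ and $k\asymp n^{2\rho/(2\rho+1)}$. The agreement extends to the limit law. In the next theorem, the model and all tuning parameters may depend on $n$, while $\rho$ and $K$ are fixed.

\begin{theorem}\label{thm:clt}
Assume \eqref{P} and \eqref{L}. Let $k\to\infty$ and $\alpha\le1/n$, and put $p=k/n$ and $\lambda=\log(p/\alpha)$. Suppose that, for some constant $K'$ and every integer $i\in[0,2\lambda]$, there is a cell $A_i$ with
\begin{equation}\label{even}
\PX(A_i)\ge\frac1{K'\lambda}\qquad\text{and}\qquad\Big|\log\frac{\sigma(x)}{\sigma(x_0)}-i\Big|\le K'\ \text{ for all }x\in A_i.
\end{equation}
Suppose also that
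\[
\eta\to0,\quad \frac{\sqrt k\,p^\rho}{\eta}\to0,\quad \frac{\lambda}{\sqrt k}\to0,\quad \frac{\lambda\log n}{k}\to0,\quad \frac{h\sqrt k}{\lambda}\to0,\quad \lambda^2\PX(B(h))\to\infty.
\]
Let $\tilde q_n$ be the output of the ladder with parameters $(h,p,\eta)$ and constant size $\hat R_s=\lfloor k/\lambda\rfloor$. Then
\[
\frac{\sqrt k}{\log(p/\alpha)}\,\log\frac{\bar F_{x_0}(\tilde q_n)}{\alpha}\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,1).
\]
\end{theorem}

A suitable $\eta$ exists as soon as $\sqrt k\,p^\rho\to0$, the usual bias condition. The conditions on the design and on $h$ hold, for example, if $\sigma(x)=e^x$, $x_0=0$, $h=0$ and $X$ is uniform on $\{0,\dots,\lceil2\lambda\rceil\}$. The total $\sum_sj_s$ is equivalent to $k$, so $k$ plays the role of the number of exceedances.

\begin{remark}
Suppose that $F_{x_0}$ is fixed and has a density with $yF_{x_0}'(y)/\bar F_{x_0}(y)\to1/\gamma\in(0,\infty)$, and let $q$ be the target quantile. By the mean value theorem, the conclusion becomes
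\[
\frac{\sqrt k}{\log(p/\alpha)}\log\frac{\tilde q_n}{q}\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,\gamma^2).
\]
This is the normalization and the limit obtained in \cite{BDV20} for the conditional Weissman estimator. The condition $\lambda^2\PX(B(h))\to\infty$ corresponds to the bandwidth condition of that paper.

There is a reason for the agreement. Let $Y'>0$ have a continuous survival function equal to $cy^{-1/\gamma}(1+O(y^{-\rho/\gamma}))$ at infinity. Draw an artificial covariate $X\in\RR$ independently, and set $Y=e^XY'$. Then \eqref{P} and \eqref{L} hold for some $K$, with $\sigma(x)=e^{x/\gamma}$ and $\Lambda(y)=cy^{-1/\gamma}$. Extrapolation of Pareto-type tails is thus the special case of our problem in which the covariate is a change of scale.
\end{remark}

\section{A coupling approach}\label{sec:coupling}

From now on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $(\rho,K)$.

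Multiplying $\sigma$ and dividing $\Lambda$ by the same constant, we may assume that $\sigma(x_0)=1$. The ladder uses only the order of the responses and returns one of them. We may therefore replace $Y$ by $-\log\Lambda(Y)$. With $m=\log\sigma$ and $G_x=-\log\bar F_x$, condition \eqref{P} becomes
\begin{equation}\label{Pw}
G_x(y)=y-m(x)+e_x(y),\qquad |e_x(y)|\le Ke^{-\rho(y-m(x))}\quad\text{for }y\ge m(x).
\end{equation}
Moreover $m(x_0)=0$, and $|m-m_0|\le2$ in the class $\cP$. Our task is to show that $y_s$ stays close to $\hat w_s$.

We reveal the sample from below. Ties have probability zero. Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered responses. Let $\mathcal G_j$ be generated by all the covariates and by the values and labels of $Y_{(1)},\dots,Y_{(j)}$. In a given run, $y_s=Y_{(\nu_s)}$, where $\nu_s$ is a stopping time for $(\mathcal G_j)$. We keep $\nu_s$ constant once the run has stopped, and put $\cF_s=\mathcal G_{\nu_s}$. The scores, $S_s$, $j_s$, $\hat w_{s+1}$ and the decision to climb rung $s$ are $\cF_s$-measurable. The increment $\Delta_s=y_{s+1}-y_s$ is $\cF_{s+1}$-measurable. A run has at most $n$ rungs.

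\begin{lemma}\label{lem:markov}
Given $\cF_s$, the responses of the survivors are independent, and $Y_i$ has the law $F_{X_i}$ conditioned on exceeding $y_s$.
\end{lemma}

\begin{proof}
Condition on the covariates and fix distinct labels $i_1,\dots,i_j$. They are the labels of the $j$ smallest responses if and only if $Y_{i_1}<\dots<Y_{i_j}$ and $Y_i>Y_{i_j}$ for every other $i$. Given $Y_{i_1},\dots,Y_{i_j}$, the latter is a separate constraint on each of the remaining independent variables. This proves the claim for $\mathcal G_j$. Splitting according to the events $\{\nu_s=j\}\in\mathcal G_j$ gives it for $\cF_s$.
\end{proof}

The next proposition couples one rung with an exact exponential sample. Write
\[
\mu_s=\mu(\hat R_s,j_s),\qquad v_s=\sum_{i=0}^{j_s-1}(\hat R_s-i)^{-2}.
\]
Since $j_s\le\lceil\hat R_s/2\rceil$, we have
\begin{equation}\label{elem}
v_s\le\frac2{\hat R_s},\qquad \mu_s\ge\eta\ \text{ if }\hat w_{s+1}<L,\qquad 0\le\hat w_T-L\le\frac2{\hat R_{T-1}}.
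\end{equation}

\begin{proposition}\label{prop:coupling}
Let $b\le1$ be $\cF_s$-measurable. On the event that rung $s$ is climbed and that $e^{\rho(m(X_i)-y_s)}\le b$ for all $i\in S_s$,
\begin{gather*}
\big|\EE[\Delta_s\mid\cF_s]-\mu_s\big|\le2Kb,\qquad \big|\mathrm{Var}(\Delta_s\mid\cF_s)^{1/2}-v_s^{1/2}\big|\le2Kb,\\
\EE\big[(\Delta_s-\EE[\Delta_s\mid\cF_s])^4\mid\cF_s\big]\le C(v_s^2+b^4).
\end{gather*}
\end{proposition}

\begin{proof}
For $i\in S_s$, put $E_i=G_{X_i}(Y_i)-G_{X_i}(y_s)$. By Lemma~\ref{lem:markov} and the continuity of $G_x$, these variables are i.i.d.\ standard exponential given $\cF_s$. As $Y_i>y_s\ge m(X_i)$, \eqref{Pw} gives
\[
|Y_i-y_s-E_i|\le|e_{X_i}(Y_i)|+|e_{X_i}(y_s)|\le2Kb.
\]
Let $\Delta_s^*$ be the $j_s$-th smallest of the $E_i$. Order statistics are $1$-Lipschitz for the maximum norm, so $|\Delta_s-\Delta_s^*|\le2Kb$. By R\'enyi's representation, given $\cF_s$ the variable $\Delta_s^*$ is distributed as a sum of independent exponential variables with means $(\hat R_s-i)^{-1}$, $0\le i<j_s$. Its mean is $\mu_s$, its variance is $v_s$, and its fourth central moment is at most $9v_s^2$. The three bounds follow from the triangle inequality.
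\end{proof}

The variable $\Delta_s^*$ need not be $\cF_{s+1}$-measurable, so our martingales will be built from $\Delta_s$ itself. It remains to see that a small score guarantees the hypothesis of the proposition. For a cell $A$ of positive mass, put $\bar F_A(y)=\PP(Y>y\mid X\in A)$ and $m_A=\sup_Am$. By \eqref{L} and \eqref{Pw},
\begin{equation}\label{cell}
e^{-2K}e^{m_A-y}\le\bar F_A(y)\le e^Ke^{m_A-y}\qquad\text{for }y\ge m_A.
\end{equation}

\begin{lemma}\label{lem:score}
On an event $\Omega_n$ of probability at least $1-3/n$, the following hold for all cells $A$ and all $y$.
\begin{enumerate}
\item If $n_A\ge1$, then $\bar F_A(y)/2\le\hat p_A(y)\le2\bar F_A(y)+2\ell/n_A$.
\item If $n\PX(A)\ge\ell$, then $n_A\ge n\PX(A)/2$.
\item If $n_A\ge1$ and $\hat p_A(y)<e^{-2K}/2$, then $e^{m_A-y}\le2e^{2K}\hat p_A(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the cell of each covariate, the variables $\bar F_A(Y_i)$ with $X_i\in A$ are i.i.d.\ uniform. Let $B_z$ be the number of them below $z/n_A$, so that $N_A(y)=B_z$ for $z=n_A\bar F_A(y)$. For an integer $z\in[1,n_A]$, $B_z$ is binomial with mean $z$. The inequalities of Chernoff and Bernstein give
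\[
\PP\Big(B_z<\frac{z-\ell}2\Big)\le e^{-\ell/8}=n^{-2},\qquad \PP\Big(B_z>2z+\frac\ell2\Big)\le e^{-3\ell/16}=n^{-3}.
\]
There are $n$ pairs $(A,z)$ in all. Outside these events, monotonicity and $\ell\ge4$ give $z/2-\ell\le B_z\le2z+\ell$ for all real $z\in[0,n_A]$. This is Point 1.

At most $n$ cells satisfy $n\PX(A)\ge\ell$, and for each of them Point 2 fails with probability at most $e^{-\ell/8}$. Under the hypothesis of Point 3, Point 1 and \eqref{cell} give $\bar F_A(y)<e^{-2K}\le\bar F_A(m_A)$. Hence $y>m_A$, and the claim follows from the same two bounds.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Write $r=r_n^*$. We may assume that $r\le cu$ for a constant $c$ as small as we wish, since otherwise the bound is trivial. By \eqref{basic}, $n$ is then large and $\TT$ is not empty.

\medskip
\underline{Step 1: the anchor.} The variable $N(a_n)$ is binomial with mean at least $a_n^{-2-1/\rho}\ge a_n^{-2}$. By Chebyshev's inequality, it is at least half its mean with probability at least $1-4a_n^2$, and in that case $\hat h\le2a_n$. With $p=\hat h^{1/\rho}$ we have $N(\hat h)p\ge\hat h^{-2}$. Lemma~\ref{lem:anchor} of the appendix thus shows that
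\begin{equation}\label{E1}
\hat h\le2a_n\qquad\text{and}\qquad|y_0-\hat w_0|\le u/4
\end{equation}
with probability at least $1-Cr^2/u^2$. Since $\hat h\ge n^{-\rho/(2\rho+1)}$, on this event $t_0-\rho^{-1}\log2\le\hat w_0<L$.

\medskip
\underline{Step 2: the error of one run.} Put $C_1=(2e^{2K})^\rho$ and consider a run with tolerance $\varepsilon\le1/(2C_1)$. Let $V_s\in\cF_s$ be the event that rung $s$ is climbed and that $e^{\rho(m(X_i)-y_s)}\le C_1\hat\delta_s$ for all $i\in S_s$. The charges of the climbed rungs sum to at most $\varepsilon$. By \eqref{charge} and Point 3 of Lemma~\ref{lem:score}, on $\Omega_n$ the event $V_s$ holds for every climbed rung.

Define the martingale differences $\xi_s=\one_{V_s}(\Delta_s-\EE[\Delta_s\mid\cF_s])$, and let $Z_\varepsilon=\max_s|\sum_{s'<s}\xi_{s'}|$. From \eqref{charge} we have $1/\hat R_s\le\varepsilon\hat\delta_s$. Proposition~\ref{prop:coupling} and \eqref{elem} then give
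\[
\sum_s\EE[\xi_s^2\mid\cF_s]\le C\sum_s\one_{V_s}\Big(\frac1{\hat R_s}+\hat\delta_s^2\Big)\le C\varepsilon^2.
\]
By Doob's inequality, $\EE Z_\varepsilon^2\le C\varepsilon^2$. Summing the conditional biases, we find that on $\Omega_n$, at every level that the run reaches,
\begin{equation}\label{run}
|y_s-\hat w_s|\le|y_0-\hat w_0|+2KC_1\varepsilon+Z_\varepsilon.
\end{equation}
This holds whether or not the run is abandoned later.

\medskip
\underline{Step 3: the size of the charges.} Put $C_2=2+\rho^{-1}\log2$. For $t\in\TT$, write $d_t=\delta_t^*(r)$, so that $\sum_td_t\le r$. Let
\[
\mathcal S_t=\{x:\ p_t(x)^\rho\le d_t,\ n\PX(A(x))d_t^{1/\rho}\ge\ell\},
\]
and let $Q_t$ be the number of indices $i$ with $X_i\in\mathcal S_t$ and $Y_i>t+C_2$. On $\mathcal S_t$ we have $m\le t+2$. By \eqref{Pw}, the binomial variable $Q_t$ has mean
\[
\EE Q_t\ge cR_t^*(d_t)\ge\frac{c}{rd_t}.
\]
By Chebyshev's inequality, the event
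\begin{equation}\label{E2}
Q_t\ge\EE Q_t/2\qquad\text{for all }t\in\TT
\end{equation}
fails with probability at most $C\sum_trd_t\le Cr^2$.

Suppose that $\Omega_n$ and \eqref{E2} hold, and that a run with tolerance $\varepsilon\ge r$ reaches a rung $s$ with $|y_s-t|\le C_2$. The $Q_t$ observations above are then survivors. The cell $A$ of any of them satisfies $m_A\le t+\rho^{-1}\log d_t+K+2$, which is less than $y_s$ because $d_t\le r$ is small. So \eqref{cell} gives $\bar F_A(y_s)\le Cd_t^{1/\rho}$. Point 2 of Lemma~\ref{lem:score} gives $\ell/n_A\le2d_t^{1/\rho}$. By Point 1, the scores of these survivors are at most $Cd_t^{1/\rho}$. Taking $R=Q_t$ in \eqref{charge}, we obtain
\begin{equation}\label{chargebound}
\hat\delta_s\le Cd_t+\frac1{rQ_t}\le C_3d_t,
\end{equation}
where $C_3\ge1$ does not depend on $\varepsilon$.

\medskip
\underline{Step 4: conclusion.} Put $C_4=(4C_2+1)C_3$, and let $\varepsilon^*$ be the grid value in $[C_4r,2C_4r)$. As $r\le cu$, Step 2 applies to all grid values $\varepsilon\le\varepsilon^*$. The grid is geometric, so Markov's inequality shows that
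\begin{equation}\label{E3}
\sum_{\varepsilon\le\varepsilon^*}Z_\varepsilon^2\le u^2/16
\end{equation}
fails with probability at most $Cr^2/u^2$. Since $1/n\le r^2$, the events $\Omega_n$, \eqref{E1}, \eqref{E2} and \eqref{E3} hold together with probability at least $1-Cr^2/u^2$. We work on their intersection. By \eqref{run}, every run with $\varepsilon\le\varepsilon^*$ then satisfies $|y_s-\hat w_s|\le3u/4$ at every level that it reaches.

Consider the run with tolerance $\varepsilon^*$. For each rung $s$ that it reaches, $\hat w_s$ lies in $[t_0-\rho^{-1}\log2,L)$. The nearest point $t(s)$ of $\TT$ therefore satisfies $|\hat w_s-t(s)|\le C_2-1$ and $|y_s-t(s)|\le C_2$. By \eqref{elem}, these values $\hat w_s$ are at least $1/2$ apart, so each $t$ equals $t(s)$ at most $4C_2+1$ times. By \eqref{chargebound}, the accumulated charge never exceeds $C_4\sum_td_t\le\varepsilon^*$. This run is thus completed.

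It follows that $\hat q_n=y_T$ is the output of a run with $\varepsilon\le\varepsilon^*$. In that run $1/\hat R_{T-1}\le\varepsilon^2$, so \eqref{elem} gives $|y_T-L|\le3u/4+2\varepsilon^{*2}\le7u/8$. Finally, by \eqref{Pw} at $x_0$ and because $\alpha^\rho\le n^{-\rho}\le r$,
\[
\cE(\hat q_n)=|G_{x_0}(y_T)-L|\le 7u/8+Ke^{\rho}\alpha^\rho\le u.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

We may assume that $\sigma_0(x_0)=1$. Let $P^0\in\cP$ be the model in which $Y-m_0(X)$ is standard exponential and independent of $X$. Each alternative $P$ below has the same conditional supports, and a conditional hazard rate $1+g_x(y)$ on $[m_0(x),\infty)$ with $0\le g_x\le1$. The Kullback--Leibler divergence between the conditional laws is
\begin{equation}\label{KL}
\begin{split}
\mathrm{KL}(P_x^0,P_x)&=\int_{m_0(x)}^\infty e^{m_0(x)-y}\big(g_x(y)-\log(1+g_x(y))\big)\,dy\\
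&\le\frac12\int_{m_0(x)}^\infty e^{m_0(x)-y}g_x(y)^2\,dy.
\end{split}
\end{equation}

\begin{lemma}\label{lem:two}
Let $L\ge1$ and $\Gamma=\int_0^Lg_{x_0}\in(0,1]$. If the divergence between the laws of the whole sample under $P^0$ and $P$ is at most $1/2$, then every estimator satisfies $\PP(\cE(\hat q)\ge\Gamma/4)\ge1/4$ under one of the two models.
\end{lemma}

\begin{proof}
If $\hat q\le L-\Gamma/4$, the loss under $P^0$ is at least $\Gamma/4$. Under $P$, the function $G_{x_0}$ is nondecreasing and $2$-Lipschitz, with $G_{x_0}(L)=L+\Gamma$. So if $\hat q>L-\Gamma/4$, the loss under $P$ is at least $\Gamma/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The probabilities of these two complementary events, under $P^0$ and $P$ respectively, therefore sum to at least $1/2$.
\end{proof}

Fix $\kappa>0$ such that
\[
\kappa\le\min\{1/2,\ 1/\rho,\ K/2,\ K\rho e^{-\rho},\ Ke^{-2\rho}\}.
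\]
The main alternatives tilt the baseline by a function $\beta$. At each covariate value, the remainder in \eqref{P} hides as much of the tilt as it can.

\begin{lemma}\label{lem:tilt}
Let $\beta:\RR\to[0,\kappa]$ be measurable, vanish outside $[0,L]$ and satisfy $\int\beta\le\kappa$. Then the model with
\[
g_x(y)=\big(\beta(y)-\kappa e^{-\rho(y-m_0(x))}\big)_+
\]
belongs to $\cP$.
\end{lemma}

\begin{proof}
Put
\[
\varphi(s,v)=\min\{\beta(v),\kappa e^{-\rho(v-s)}\},\qquad \Psi(s)=\int_\RR\varphi(s,v)\,dv,\qquad b(y)=\int_{-\infty}^y\beta.
\]
We have $\varphi(s,v)=\beta(v)$ for $v\le s$, so that $0\le b(s)\le\Psi(s)\le\kappa$. With $s=m_0(x)$ and $y\ge s$,
\[
G_x(y)=y-s+\int_{-\infty}^y\big(\beta(v)-\varphi(s,v)\big)\,dv=\big(y+b(y)\big)-\big(s+\Psi(s)\big)+\int_y^\infty\varphi(s,v)\,dv.
\]
Take $\Lambda(y)=e^{-y-b(y)}$ and $\log\sigma=m_0+\Psi\circ m_0$. If $\sigma(x)\Lambda(y)\le1$, then $y+b(y)\ge s+b(s)$, and so $y\ge s$. The last integral is then at most
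\[
\frac\kappa\rho e^{-\rho(y-s)}\le\frac{\kappa e^{\rho}}\rho\big(\sigma(x)\Lambda(y)\big)^\rho,
\]
which proves \eqref{P}. The map $s\mapsto\varphi(s,v)$ is $\rho\beta(v)$-Lipschitz. Hence $\Psi$ is $1$-Lipschitz, and \eqref{L} follows. Finally, $|\log(\sigma/\sigma_0)|\le\kappa\le1$.
\end{proof}

Put $\varepsilon=r_n\wedge1$ and $C_5=2e^\rho/\rho>1$. We distinguish two cases.

\medskip
\underline{Case 1: $\varepsilon\ge C_5a_n$.} Then $t_0>0$ and $a_n<\varepsilon\le r_n$. Write $\delta_t=\delta_t(\varepsilon)$. By the definition of $r_n$ and continuity, $S:=\sum_{t\in\TT}\delta_t\ge\varepsilon$. Let $\beta$ be equal to $\beta_t=\kappa\varepsilon\delta_t/S$ on $[t-1,t)$ for $t\in\TT$, and to zero elsewhere. Then $\beta\le\kappa$ and $\int\beta=\kappa\varepsilon$, so Lemma~\ref{lem:tilt} applies.

Let $y\in[t-1,t)$. If $g_x(y)>0$, then $p_t(x)^\rho\le e^{-\rho(y-m_0(x))}<\beta_t/\kappa\le\delta_t$. Letting $\delta\uparrow\delta_t$ in the inequality $\delta R_t(\delta)<1/\varepsilon$, we get
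\[
n\,\EE\big[p_t(X)\one\{p_t(X)^\rho<\delta_t\}\big]\le\frac1{\varepsilon\delta_t}.
\]
By \eqref{KL}, the divergence for the whole sample is at most
\[
\frac e2\sum_{t\in\TT}\frac{\beta_t^2}{\varepsilon\delta_t}=\frac{e\kappa^2\varepsilon}{2S}\le\frac12.
\]
On the other hand,
\[
\Gamma\ge\kappa\varepsilon-\kappa\int_{t_0-1}^\infty e^{-\rho y}\,dy=\kappa\Big(\varepsilon-\frac{e^\rho a_n}\rho\Big)\ge\frac{\kappa\varepsilon}2.
\]
Lemma~\ref{lem:two} gives the result.

\medskip
\underline{Case 2: $\varepsilon<C_5a_n$.} Put $h=(a_n\wedge1)/2\ge\varepsilon/(2C_5)$, $\tau=\rho^{-1}\log(1/h)$ and $\psi(x)=(h-\|x-x_0\|_\infty)_+$. Take
\[
g_x(y)=\kappa\psi(x)\one\{\tau\le y-m_0(x)\le\tau+1\},\qquad \Lambda(y)=e^{-y},\qquad \log\sigma=m_0-\kappa\psi.
\]
Condition \eqref{L} holds because $\kappa\le K/2$. The left side of \eqref{P} vanishes for $y\ge m_0(x)+\tau+1$. For the other relevant values of $y$ it is at most $\kappa h$, while $(\sigma(x)\Lambda(y))^\rho\ge he^{-2\rho}$. This model therefore belongs to $\cP$.

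Since $h<a_n$, \eqref{KL} bounds the divergence for the whole sample by
\[
\frac{\kappa^2}2\,n\PX(B(h))h^{2+1/\rho}\le\frac12.
\]
By \eqref{basic}, $\tau+1\le L$ for $n\ge n_0(\rho)$. Hence $\Gamma=\kappa h$, and Lemma~\ref{lem:two} again gives the result.

\medskip
The last assertion of the theorem follows from the next lemma, applied with $\varepsilon=r_n$.

\begin{lemma}\label{lem:compare}
If $\varepsilon\ge a_n$, $\sum_{t\in\TT}\delta_t(\varepsilon)\le\varepsilon$ and $4D\ell\,\varepsilon\max_{t\in\TT}\delta_t(\varepsilon)\le1$, then $r_n^*\le2\varepsilon$.
\end{lemma}

\begin{proof}
Split the set $\{p_t^\rho\le\delta\}$ into the bands $\{e^{-i-1}<p_t\delta^{-1/\rho}\le e^{-i}\}$, $i\ge0$. Each band has positive mass in at most $D$ cells. A cell omitted from $R_t^*(\delta)$ has $n\PX(A)<\ell\delta^{-1/\rho}$, so within band $i$ it contributes at most $\ell e^{-i}$ to $R_t(\delta)$. Thus $R_t^*(\delta)\ge R_t(\delta)-2D\ell$. At $\delta=\delta_t(\varepsilon)$ we have $R_t(\delta)\ge1/(\varepsilon\delta)\ge4D\ell$, whence $\delta R_t^*(\delta)\ge1/(2\varepsilon)$. So $\delta_t^*(2\varepsilon)\le\delta_t(\varepsilon)$, and it remains to sum over $t$.
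\end{proof}

\subsection{Proof of Corollaries \ref{cor:dich} and \ref{cor:ex}}\label{sec:corproof}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Suppose that $M_\infty=\EE e^{m_0(X)}$ is finite. For large $n$, the integer $t=\lfloor L\rfloor$ belongs to $\TT$, and $R_t(\delta)\le ne^{-t}M_\infty\le eM_\infty$ for every $\delta$. Hence $r_n\ge\delta_t(r_n)\ge1/(eM_\infty r_n)$. So $r_n$ is bounded away from zero, and Theorem~\ref{thm:lower} gives Point 1.

Suppose now that $M_\infty=\infty$. Fix $J\ge1$ and $\varepsilon\in(0,1)$, and let $\alpha=1/(Jn)$. Choose a finite union $U$ of cells of positive mass such that
\[
\EE\big[e^{m_0(X)}\one_U(X)\big]\ge M_0:=4J/\varepsilon^2.
\]
Let $\bar m=\sup_Um_0<\infty$, and let $\pi>0$ be the smallest mass of these cells. As soon as $\delta^{1/\rho}$ is at least $e^{\bar m-t}$ and $\ell/(n\pi)$, we have $R_t^*(\delta)\ge M_0ne^{-t}$. Therefore
\[
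\delta_t^*(\varepsilon)\le e^{\rho(\bar m-t)}+\Big(\frac\ell{n\pi}\Big)^\rho+\frac{e^t}{\varepsilon M_0n}.
\]
Sum over $t\in\TT$. The first term contributes $O(a_n)$, which tends to zero because $x_0$ is in the support of $\PX$. The second contributes $o(1)$. The third contributes at most $2J/(\varepsilon M_0)=\varepsilon/2$. Thus $r_n^*\le\varepsilon$ for large $n$.

We have shown that $r_n^*\to0$ for every fixed $J$. The same is then true along some sequence $J_n\to\infty$, and Theorem~\ref{thm:upper} gives Point 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Here the constants may also depend on $f$ and $b$. In both cases $D\le2$, $a_n\asymp n^{-\rho/(3\rho+1)}$ and $\sum_{t\in\TT}e^{-\rho t}\le Ca_n$. Moreover,
\[
R_t(\delta)=ne^{-t}M(\delta^{1/\rho}e^t),\qquad\text{where } M(v)=\EE\big[e^X\one\{e^X\le v\}\big].
\]

\emph{Point 1.} We have $M(v)\le Cv^{1-\nu}$ for all $v$, and $M(v)\ge cv^{1-\nu}$ for $v\ge e$. With $\zeta_t=(e^{\nu t}/(n\varepsilon))^{\rho/(1+\rho-\nu)}$, this gives
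\[
c\zeta_t\le\delta_t(\varepsilon)\le C(e^{-\rho t}+\zeta_t).
\]
The sum of the $\zeta_t$ over $\TT$ is of the order of $\zeta_L$, and $\zeta_L=\varepsilon$ exactly when $\varepsilon=\varepsilon_n$. Hence $r_n\asymp a_n+\varepsilon_n$. If $b<1/\nu$, this is polynomially small, so that $r_n^*\le2r_n$ for large $n$. Otherwise $\varepsilon_n\ge1$.

\emph{Point 2.} We have $M(v)\asymp v(\log v)^{-1-\nu}$ for $v\ge e$. Note that $\varepsilon_n$ solves
\begin{equation}\label{fixed}
\varepsilon_n=L\big(L^{1+\nu}/(n\varepsilon_n)\big)^{\rho/(1+\rho)}.
\end{equation}
For the upper bound we may assume that $\varepsilon_n\le1$. Then $\varepsilon_n/L\le\min\{1/L,(L^\nu/n)^{\rho/(2\rho+1)}\}\le n^{-c}$. For $t\in\TT$ and $e^{-\rho(t-1)}\le\delta\le1$,
\begin{equation}\label{supply}
\delta R_t(\delta)\ge c\,n\,\delta^{1+1/\rho}L^{-1-\nu}.
\end{equation}
By \eqref{fixed}, for large $n$ and all $\varepsilon\ge\varepsilon_n$, we get $\delta_t(\varepsilon)\le C(e^{-\rho t}+\varepsilon_n/L)$. These bounds are polynomially small, and their sum is at most $C(a_n+\varepsilon_n)$. Lemma~\ref{lem:compare} yields $r_n^*\le C(a_n+\varepsilon_n)$.

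For the lower bound we may assume that $r_n\le1$. Since $\delta R_t(\delta)\le n\delta^{1+1/\rho}$, we have $\delta_t:=\delta_t(r_n)\ge n^{-\rho/(1+\rho)}$. Consider the integers $t$ between $L(1+\rho/2)/(1+\rho)$ and $L$. They belong to $\TT$, there are at least $cL$ of them, and they satisfy $\log(\delta_t^{1/\rho}e^t)\ge cL$. For these $t$,
\[
1/r_n\le\delta_tR_t(\delta_t)\le Cn\delta_t^{1+1/\rho}L^{-1-\nu}.
\]
Hence $r_n\ge\sum_t\delta_t\ge cL(L^{1+\nu}/(nr_n))^{\rho/(1+\rho)}$, and \eqref{fixed} gives $r_n\ge c\varepsilon_n$. Also $r_n\ge a_n$.

The consistency statements follow from Theorems~\ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:design}}

For Point 1, let $\theta=\min\{n^{-\rho/(2\rho+1)},1/L\}$, and apply Lemma~\ref{lem:tilt} with $\beta=\kappa\theta\one_{[0,L]}$. We have $g_x\le\kappa\theta$, and $g_x(y)=0$ unless $y-m_0(x)>\rho^{-1}\log(1/\theta)$. By \eqref{KL}, for every $x$,
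\[
\mathrm{KL}(P_x^0,P_x)\le\frac{\kappa^2}2\theta^{2+1/\rho}\le\frac1{2n}.
\]
By the chain rule, the divergence for the whole sample is at most $1/2$ under any sequential design. For large $n$ we have $\rho^{-1}\log(1/\theta)\le L/(2\rho+1)$, and so
\[
\Gamma\ge\frac{\kappa\theta}2\Big(L-\frac1\rho\log\frac2\theta\Big)\ge c\,\theta L.
\]
Lemma~\ref{lem:two} concludes.

For Point 2, put $\varepsilon_n=Ln^{-\rho/(2\rho+1)}$, which we may assume to be at most $1$. Here $D=1$ and $M(v)\ge cv/L$ for $1\le v\le e^L$. Thus \eqref{fixed} and \eqref{supply} hold with $\nu=0$. The atom at $0$ gives $a_n\le C(L/n)^{\rho/(2\rho+1)}$, which is polynomially small and at most $C\varepsilon_n$. The argument that follows \eqref{supply} gives $r_n^*\le C\varepsilon_n$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Here the constants may also depend on $K'$. Write $R=\lfloor k/\lambda\rfloor$ and $\omega=\lambda/\sqrt k$. The assumptions give $\omega\to0$, $p\to0$, $R/\ell\to\infty$ and $\lambda\ge\log k\to\infty$.

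The numbers $T$, $j_s$, $\mu_s$, $v_s$ and $\hat w_s$ are now deterministic. By \eqref{elem}, $T\le\lambda/\eta+1$ and $\sum_{s<T}\mu_s=\lambda+O(1/R)$. Since $\max_sj_s/R\to0$, we have $v_s=(1+o(1))\mu_s/R$ uniformly in $s$. Therefore
\begin{equation}\label{sums}
\sum_{s<T}v_s\sim\frac\lambda R\sim\omega^2,\qquad Tp^\rho=o(\omega),\qquad \max_sv_s=o(\omega^2),\qquad \hat w_T-L=o(\omega).
\end{equation}
Next, $k\PX(B(h))\omega^2\to\infty$, and so $N(h)p\sim k\PX(B(h))$ in probability. Together with $h+p^\rho=o(\omega)$, Lemma~\ref{lem:anchor} gives
\begin{equation}\label{anch}
y_0-\hat w_0=o_\PP(\omega).
\end{equation}

\underline{Step 1: there are enough accurate survivors.} Let $y=\log(1/p)+v$ with $v\in[-1,\lambda+1]$. Consider the cell $A=A_i$ of \eqref{even} with $i=\lceil v\rceil+i_0$, where $i_0\ge1$ is a fixed integer. For large $n$, $i\in[0,2\lambda]$, and \eqref{Pw} gives
\[
c\,e^{i_0}p\le\bar F_A(y)\le Ce^{i_0}p.
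\]
On $\Omega_n$ we have $n_A\ge n/(2K'\lambda)$, so that
\[
N_A(y)\ge n_A\bar F_A(y)/2-\ell\ge c\,e^{i_0}R-\ell.
\]
Fix $i_0$ so that this is at least $R$ for large $n$. As $\ell\lambda=o(k)$, we also have $\hat p_A(y)\le Cp$.

By Point 3 of Lemma~\ref{lem:score}, there is thus a constant $C_6$ with the following property. On $\Omega_n$, for large $n$ and $s<T$, the inequality $|y_s-\hat w_s|\le1$ implies the event
\[
V_s=\{\text{there are at least $R$ survivors, and }e^{m(X_i)-y_s}\le C_6p\text{ for all }i\in S_s\}.
\]

\underline{Step 2: the martingale.} Let $\tau$ be the first $s<T$ at which $V_s$ fails, with $\tau=T$ if there is none. Put $\xi_s=\one_{\{s<\tau\}}(\Delta_s-\EE[\Delta_s\mid\cF_s])$, noting that $\{s<\tau\}\in\cF_s$. By Proposition~\ref{prop:coupling} with $b=(C_6p)^\rho$, and by \eqref{sums} and \eqref{anch},
\begin{equation}\label{expansion}
\max_{s\le\tau}\Big|y_s-\hat w_s-\sum_{s'<s}\xi_{s'}\Big|=o_\PP(\omega).
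\end{equation}
The triangle inequality in $\RR^\tau$ also gives
\begin{equation}\label{qv}
\Big|\Big(\sum_{s<T}\EE[\xi_s^2\mid\cF_s]\Big)^{1/2}-\Big(\sum_{s<\tau}v_s\Big)^{1/2}\Big|\le Cp^\rho\sqrt T=o(\omega).
\end{equation}
By Doob's inequality, $\max_{s\le\tau}|y_s-\hat w_s|=O_\PP(\omega)=o_\PP(1)$. In view of Step 1, $\PP(\tau=T)\to1$.

Consequently, \eqref{qv} shows that $\omega^{-2}\sum_s\EE[\xi_s^2\mid\cF_s]\to1$ in probability. Moreover,
\[
\sum_{s<T}\EE[\xi_s^4\mid\cF_s]\le C\sum_{s<T}(v_s^2+p^{4\rho})=o(\omega^4),
\]
which implies the conditional Lindeberg condition. These are the two hypotheses of the central limit theorem for martingale arrays with a constant limiting variance \cite[Corollary 3.1]{HH80}. Hence $\omega^{-1}\sum_{s<T}\xi_s$ converges in law to $\mathcal N(0,1)$. By \eqref{expansion} and \eqref{sums}, so does $(y_T-L)/\omega$. Finally, \eqref{Pw} gives
\[
\log\frac{\bar F_{x_0}(y_T)}\alpha=-(y_T-L)+O_\PP(\alpha^\rho),
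\]
and $\alpha^\rho\le p^\rho=o(\omega)$. \qed

\section{Appendix}

\begin{lemma}\label{lem:anchor}
Assume \eqref{L} and \eqref{Pw}, with $m(x_0)=0$. Let $h\ge0$ and $p\in(0,1)$ be functions of the covariates, and suppose that $N=N(h)\ge1$. Put $\theta=h+p^\rho+(Np)^{-1/2}$. Then the anchor satisfies, for all $u\in(0,1]$,
\[
\PP\big(|y_0-\log(1/p)|>u\ \big|\ X_1,\dots,X_n\big)\le C\theta^2/u^2.
\]
\end{lemma}

\begin{proof}
We work conditionally on the covariates, and we may assume that $\theta\le cu$ with $c$ small. Put $y^\pm=\log(1/p)\pm u$. For $x\in B(h)$ we have $|m(x)|\le Kh$ and $y^-\ge m(x)$. So \eqref{Pw} gives
\[
\big|\log(\bar F_x(y^\pm)/p)\pm u\big|\le C\theta\le u/2.
\]
Let $N^\pm$ be the number of responses above $y^\pm$ with covariate in $B(h)$. These are sums of independent Bernoulli variables with variances at most $CNp$, and
\[
\EE N^+\le Np\,(1-u/4),\qquad \EE N^-\ge Np\,(1+u/2).
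\]
If $y_0>y^+$ then $N^+\ge Np$, and if $y_0<y^-$ then $N^-<Np$. By Chebyshev's inequality, each of these events has probability at most $C/(Npu^2)\le C\theta^2/u^2$.
\end{proof}

\end{document}
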